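# Continuous-Time Wiener System Identification with Non-Gaussian White Input

Claude

*Autonomous unpublished manuscript*

Abstract— **A Wiener system with $r$ linear branches and one memoryless nonlinearity is driven by non-Gaussian white noise, i.e., by the derivative of a Lévy process with jumps and finite variance. The input is observed exactly, but its law is unknown. Nondegenerate colored Gaussian noise enters between the subsystems. The characteristic is any bounded Borel function with no redundant direction. The impulse responses are twice continuously differentiable, and they and the noise covariances decay at least quadratically. We show that the cross-correlation of order $2r+1$ yields a linear equation from which the characteristic is eliminated. For impulse responses vanishing at the origin, its ridge solution recovers them, on a bounded interval and in a fixed normalization, at the parametric rate $T^{-1/2}$. For one branch, a continuous invertible characteristic, and no output noise, increments of the inverse characteristic are recovered at the same rate. We also prove that the correlation of order $2r$ determines the impulse responses, up to a change of basis, and the mean input-output map. With Gaussian input, no fixed order does so.**

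Keywords— **System identification, Wiener system, nonparametric identification, Lévy noise, Poisson–Wiener kernels.**

## I. Introduction

In a Wiener system, the input passes through linear dynamics and then through a memoryless nonlinearity. With several linear branches, this is the general model of [1], which approximates time-invariant operators with fading memory [2]. The classical way of separating the two parts rests on Bussgang's theorem [3], [4]: for one branch and Gaussian white input, the input-output cross-correlation is proportional to the impulse response. On this basis, Greblicki [5] identified a continuous-time system nonparametrically from a record of length $T$. For an invertible Lipschitz characteristic, he recovered the impulse response at the rate $T^{-1/2}$ and, under further smoothness, the inverse characteristic at the rate $T^{-1/3}$. He closed by stressing that the method needs Gaussian input.

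For other inputs the proportionality generally fails [6], [7]. The usual remedies, developed in discrete time, fit a finite-dimensional linear part jointly with the characteristic [8], [9], or estimate the characteristic alone [10]. Impulse train inputs have their own kernel expansions [11]–[13], which are infinite in general. We know of no earlier method that attains the rate $T^{-1/2}$ for a nonparametric impulse response when the input law is unknown and the characteristic is arbitrary.

We show that, in continuous time, the jumps of any non-Gaussian white noise of finite variance make this possible. Our assumptions, listed in Section II, are smooth decaying impulse responses, Gaussian noise between the subsystems, and a bounded Borel characteristic. Under them, the $r$ impulse responses, if they vanish at the origin, are estimated at the rate $T^{-1/2}$ by minimizing one quadratic form (Theorem 1). For one branch with a continuous invertible characteristic and no output noise, increments of the inverse are estimated at the same rate (Theorem 2). Neither algorithm has a bandwidth. Moreover, the correlation of order $2r$ already determines the impulse responses and the mean input-output map (Theorem 3). Gaussian white noise is thus the only white noise of finite variance for which correlations of a fixed order do not suffice.

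Several ingredients are known. Eliminating an unknown outer function by comparing partial derivatives goes back at least to Leontief [14]. Horowitz [15] used this idea to estimate a monotone transformation at the parametric rate, and our second algorithm is a counterpart of his. Integration by parts in the jump times of a Poisson process appears in Carlen and Pardoux [16]. Estimation from infinitely many moment conditions is treated in [17], and the link between dual solutions and parametric rates in [18]. That a shift of the input can make low-order correlations informative is used in [19].

## II. Identification Problem

The input is $U=\dot L$, where $\{L(t);\,t\in(-\infty,\infty)\}$ is a Lévy process with zero mean and finite variance. (A nonzero mean would only shift the argument of the characteristic.) A jump of $L$ of size $x_j$ at time $s_j$ is called an *impulse*. The points $(s_j,x_j)$ form a Poisson process with intensity $ds\,\nu(dx)$, where $\nu$ is the Lévy measure. The input is Gaussian if and only if $\nu=0$. We assume $\nu\neq0$.

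The system is
$$W(t)=\int_{-\infty}^{t}k(t-s)\,dL(s),\qquad V(t)=W(t)+Z(t),\qquad Y(t)=m(V(t))+\varepsilon(t),\tag{1}$$
where $k=(k_1,\dots,k_r)^T$ and $m:R^r\to R$. We use the following assumptions.

**(A)** The function $k$ is twice continuously differentiable on $[0,\infty)$, has linearly independent components, and satisfies $|k(t)|\le c(1+t)^{-2}$.

**(B)** The processes $Z$ and $\varepsilon$ are measurable, stationary, and have zero mean. Their covariance functions are bounded in norm by $c(1+|t|)^{-2}$. The process $Z$ is Gaussian, and $\Sigma=\operatorname{cov}Z(0)$ is nonsingular. The processes $U$, $Z$, $\varepsilon$ are independent.

**(C)** The function $m$ is bounded and Borel. There is no $e\ne0$ such that, for every real $s$, $m(v+se)=m(v)$ for almost all $v$.

The independence in (A) and the last part of (C) say only that no branch is redundant. For $r=1$ they mean that $k\neq 0$ and that $m$ is not almost everywhere constant. If $\varepsilon=0$, boundedness is no restriction, since $Y$ can be replaced by $\arctan Y$. Stable state-space systems have the smoothness and decay required in (A). In contrast to [5], we take $Z$ colored, so that $m(V(t))$ is an ordinary random variable.

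Whenever we single out the impulses with sizes in a compact set not containing zero, we represent $W(t)$ as the absolutely convergent sum $\sum_{s_j\le t}x_jk(t-s_j)$ over them, plus a measurable process independent of them.

For estimation, fix an interval of lags $J=[0,\Lambda]$ and a compact interval $B$ of positive length with $0\notin B$ and $\nu(B)>0$. We observe $Y$ on $[0,T]$, and the impulses with sizes in $B$ on $[-\Lambda,T]$. The number $r$ is known, while $k$, $m$, and the laws of $U$, $Z$, $\varepsilon$ are not.

Replacing $(k,Z,m)$ by $(Gk,GZ,m\circ G^{-1})$, with $G$ nonsingular, leaves the data unchanged. To fix $G$, select $u_1,\dots,u_r\in C^1(J)$, vanishing at both ends of $J$, such that the matrix $[\int_Ju_a\dot k_b]$ is nonsingular. We estimate the representative for which this matrix is the identity. Together with condition (1) of [5], our assumption for estimation is
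$$k(0)=0,\qquad \int_Ju_a(\tau)\dot k_b(\tau)\,d\tau=\delta_{ab}.\tag{2}$$

Selecting the $u_a$ requires little knowledge. Suppose that $k(0)=0$ and that the $k_b$ are linearly independent on $J$, which follows from (A) for state-space systems. Then the functions $u_a(\tau)=\sum_n2^{-n}\gamma_{an}\sin(\pi n\tau/\Lambda)$, with independent standard normal $\gamma_{an}$, give a nonsingular matrix almost surely. Indeed, its rows are independent nondegenerate Gaussian vectors.

Throughout, $T\ge1$, and $C$ denotes constants independent of $T$.

## III. Identification Algorithms

Put
$$h(a)=Em(V(0)+a),\qquad a\in R^r,$$
and write $h_b$ for the partial derivatives of $h$. We call the system *regular* if $E|m(V(0)+a)|$ is locally bounded in $a$, $h$ is real analytic, and $e^T\nabla h\equiv0$ only for $e=0$. By Lemma 4 in the Appendix, (A)–(C) imply regularity.

Seen from time $t$, an earlier impulse is described by its lag and size, $(\tau,x)=(t-s_j,x_j)$. The *cross-correlation of order $q$* is the function $H_q$ of $z=(z_0,\dots,z_{q-1})$, $z_i=(\tau_i,x_i)$, defined by
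$$E\Big\{Y(t)\sum f(z)\Big\}=\int fH_q\,d\lambda,\qquad d\lambda=\prod_{i=0}^{q-1}d\tau_i\,\nu(dx_i).$$
The sum runs over ordered $q$-tuples of distinct impulses, and $f$ is any bounded Borel function with compact support that excludes zero sizes. The Poisson–Wiener kernels of [11]–[13] are, up to normalization, iterated differences of these functions [20, Ch. 18].

By Mecke's formula (Lemma 6), $H_q$ is the mean output after $q$ impulses have been added to the input. Each of them adds $x_ik(\tau_i)$ to $V(t)$. This proves

*Lemma 1:* If $m$ is bounded, or the system is regular, then
$$H_q(z)=h(\sigma(z)),\qquad \sigma(z)=\sum_{i=0}^{q-1}x_ik(\tau_i).$$

The first-order correlation $h(xk(\tau))$ is therefore an unknown distortion of the impulse response. We remove the distortion by comparing the effects of moving different impulses.

Take $q=2r+1$, and write $H=H_q$, $\Omega=(J\times B)^q$, and $\partial_i=\partial/\partial\tau_i$. For $0\le i\le r$, let $\tau^{(i)}$ be $(\tau_0,\dots,\tau_r)$ with $\tau_i$ deleted. For functions $g$ on $J$ and $\omega$ on $J^r$, define
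$$g\wedge\omega=\sum_{i=0}^r(-1)^ig(\tau_i)\,\omega(\tau^{(i)}),\qquad \mathcal M\omega=\sum_{i=0}^r\frac{(-1)^i}{x_i}\,\omega(\tau^{(i)})\,\partial_iH.$$
Let $\omega_0(\tau_1,\dots,\tau_r)=\det[\dot k_b(\tau_a)]_{a,b=1}^r$. Lemma 1 gives $x_i^{-1}\partial_iH=\sum_bh_b(\sigma)\dot k_b(\tau_i)$. Also, $\dot k_b\wedge\omega_0$ is the expansion of a determinant with two equal columns. We arrive at

*Lemma 2:* In a regular system,
$$\mathcal M\omega=\sum_{b=1}^rh_b(\sigma)\,(\dot k_b\wedge\omega).$$
In particular, $\mathcal M\omega_0=0$.

This linear equation takes the place of Bussgang's theorem. For $r=1$ it reads
$$\dot k(\tau_1)\,x_0^{-1}\partial_0H=\dot k(\tau_0)\,x_1^{-1}\partial_1H.$$
The last $r$ impulses are not differentiated. They will make the equation stably solvable.

We now move the derivatives onto test functions. For $q\ge1$, a bounded Borel $f$ on $(J\times B)^q$, and $\tau\in J$, let
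$$R(f,\tau)=\int (fH_q)\big|_{\tau_0=\tau}\;\nu(dx_0)\prod_{i=1}^{q-1}d\tau_i\,\nu(dx_i).$$
Its estimate is the impulse-triggered average
$$\hat R(f,\tau)=\frac1T\sum Y(s_{j_0}+\tau)\,f(z),\qquad z_i=(s_{j_0}+\tau-s_{j_i},\,x_{j_i}).\tag{3}$$
The sum runs over ordered tuples of distinct impulses $j_0,\dots,j_{q-1}$ with $0\le s_{j_0}+\tau\le T$ and $z\in(J\times B)^q$. Computing it does not require $\nu$.

Return to $q=2r+1$ and put $u=\prod_{a=1}^ru_a(\tau_a)$. For continuous $\omega$ and $\psi\in C^1(\Omega)$, set
$$f_0=\frac{1}{x_0}\,\omega(\tau^{(0)})\,u\psi,\qquad f_1=\sum_{i=0}^r\frac{(-1)^i}{x_i}\,\omega(\tau^{(i)})\,\partial_i(u\psi),$$
and, for $t\in J$,
$$\Psi_t(\omega,\psi)=R(f_0,t)-R(f_0,0)-\int_0^tR(f_1,\tau)\,d\tau.\tag{4}$$
The factor $\omega(\tau^{(i)})$ does not depend on $\tau_i$, and the $u_a$ vanish at the ends of $J$. Integrating the $i$th term of $\mathcal M\omega$ by parts in $\tau_i$ therefore gives
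$$\Psi_t(\omega,\psi)=\int_{\Omega\cap\{\tau_0\le t\}}(\mathcal M\omega)\,u\psi\,d\lambda.\tag{5}$$
Define $\hat\Psi_t$ by (4) with $\hat R$ in place of $R$.

Let $\mathcal S_1$ be the Hilbert space of functions on $J^r$ whose mixed derivatives of order at most one in each variable are square integrable. Let $\mathcal S_2$ be the corresponding space on $\Omega$, with order at most two in each variable. Both are tensor products of one-dimensional Sobolev spaces with respect to Lebesgue measure. Hence their elements are continuous and continuously differentiable, respectively, and
$$\sup|\omega|\le C\|\omega\|_{\mathcal S_1},\qquad \sup(|\psi|+|\nabla\psi|)\le C\|\psi\|_{\mathcal S_2}.\tag{6}$$

Let $\{\psi_\alpha\}$ be any orthonormal basis of $\mathcal S_2$. The first algorithm finds $\hat\omega\in\mathcal S_1$ minimizing
$$\int_J\sum_\alpha\hat\Psi_t^2(\omega,\psi_\alpha)\,dt+\frac1T\|\omega\|_{\mathcal S_1}^2\quad\text{subject to}\quad\int_{J^r}\omega u=1.\tag{7}$$
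This is a strictly convex quadratic problem. The estimate of $k_b(t)$, $t\in J$, is
$$\hat k_b(t)=(-1)^{b-1}\int_{J^r\cap\{\tau_0\le t\}}\hat\omega(\tau^{(b)})\prod_{a\ne b}u_a(\tau_a)\,d\tau^{(b)}.\tag{8}$$
For $r=1$, it is simply $\hat k(t)=\int_0^t\hat\omega$.

For the second algorithm, let $r=1$. Denote by $p$ the density of $V(0)$ and by $P$ its distribution function. Because of the Gaussian noise, $p$ is positive and smooth, and $p$ and $p'$ are bounded. Select $w\in C^1(J)$ such that
$$w(0)=w(\Lambda)=0,\qquad w\dot k\ge0,\qquad w\dot k\not\equiv0.\tag{9}$$
A selection based on the data is given after Theorem 2. The function
$$\delta(v)=\int_B\int_Jw(\tau)\dot k(\tau)\,p(v-xk(\tau))\,d\tau\,\nu(dx)$$
is positive and Lipschitz. Integration by parts shows that it equals $\int_B\int_Jx^{-1}\dot w(\tau)P(v-xk(\tau))\,d\tau\,\nu(dx)$.

Let $\sum'$ denote summation over impulses with $x_j\in B$ and $t-s_j\in J$. Lemma 1 with $q=1$, applied to an indicator and to $\varphi$ in place of $m$, yields

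*Lemma 3:* For every real $v$ and every bounded Borel $\varphi$,
$$E\Big\{I_{\{V(t)\le v\}}{\sum}'x_j^{-1}\dot w(t-s_j)\Big\}=\delta(v),\qquad E\Big\{\varphi(V(t)){\sum}'(w\dot k)(t-s_j)\Big\}=\int\varphi(v)\delta(v)\,dv.$$

For $\varphi=I_{(v_0,v_1]}/\delta$, the second expectation is $v_1-v_0$. Accordingly, for $y_0<y_1$ we estimate $m^{-1}(y_1)-m^{-1}(y_0)$ by
$$\hat\mu(y_0,y_1)=\frac1T\int_0^T\frac{I_{\{y_0<Y(t)\le y_1\}}}{\hat D(Y(t))}\,{\sum}'(w\hat\omega)(t-s_j)\,dt,\tag{10}$$
where
$$\hat D(y)=\frac1T\int_0^TI_{\{Y(t)\le y\}}\,{\sum}'x_j^{-1}\dot w(t-s_j)\,dt.$$
We set $\hat\mu=0$ if the integral in (10) does not exist.

## IV. Convergence of the Algorithms

### A. Dynamic Subsystem Identification

*Theorem 1:* Let (A)–(C) and (2) hold, and let $\nu(B)>0$. Then
$$E\left(\int_J|\hat k(t)-k(t)|^2dt\right)^{1/2}\le\frac{C}{\sqrt T}.$$
Moreover, $E\|\hat\omega\|_{\mathcal S_1}^2\le C$.

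*Proof:* We first show that $\hat\omega$ nearly solves the exact equation. Define operators $\mathcal A,\hat{\mathcal A}:\mathcal S_1\to L^2(J;\ell^2)$ by
$$(\mathcal A\omega)(t)=(\Psi_t(\omega,\psi_\alpha))_\alpha,\qquad(\hat{\mathcal A}\omega)(t)=(\hat\Psi_t(\omega,\psi_\alpha))_\alpha.$$
Let $\{\omega_\beta\}_{\beta\ge1}$ be an orthonormal basis of $\mathcal S_1$. By (6) and Parseval's identity, the sums $\sum_\beta\omega_\beta^2$ and $\sum_\alpha(\psi_\alpha^2+|\nabla\psi_\alpha|^2)$ are uniformly bounded. The functions $f_0$ and $f_1$, formed for all pairs $(\omega_\beta,\psi_\alpha)$, are thus the coordinates of two bounded functions on $\Omega$ with values in $\ell^2$.

It follows that $\mathcal A$ and, almost surely, $\hat{\mathcal A}$ are Hilbert–Schmidt operators, so that (7) has a unique solution. Let $\Delta$ be the Hilbert–Schmidt norm of $\hat{\mathcal A}-\mathcal A$. Lemma 5, applied to the three terms of (4), gives
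$$E\Delta^2\le C/T.\tag{11}$$

By (A), $\omega_0\in\mathcal S_1$. By (2), $\int\omega_0u=\det[\int u_a\dot k_b]=1$. By Lemma 2 and (5), $\mathcal A\omega_0=0$. Put $\theta^2=\Delta^2+1/T$. Comparing $\hat\omega$ with $\omega_0$ in (7), we get
$$\|\hat{\mathcal A}\hat\omega\|^2+\frac1T\|\hat\omega\|_{\mathcal S_1}^2\le\theta^2\|\omega_0\|_{\mathcal S_1}^2.$$
With (11), this proves the second assertion. Since $\sqrt T\theta\ge1$, it also gives
$$\|\mathcal A\hat\omega\|\le\|\hat{\mathcal A}\hat\omega\|+\Delta\|\hat\omega\|_{\mathcal S_1}\le2\sqrt T\,\theta^2\|\omega_0\|_{\mathcal S_1}.$$
Consequently,
$$E\|\mathcal A\hat\omega\|\le C/\sqrt T.\tag{12}$$

Next, we construct test functions that cancel the unknown $h$. They are used only in the proof. For $(\tau_0,\dots,\tau_r)\in J^{r+1}$, let
$$\Gamma(\tau_0,\dots,\tau_r)=\int_{B^{2r+1}\times J^r}\nabla h(\sigma)\nabla h(\sigma)^T\prod_{i=0}^{2r}\nu(dx_i)\prod_{i=r+1}^{2r}d\tau_i.$$

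This matrix is positive definite at every point. Suppose that $e^T\Gamma e=0$, and set all the $x_i$ equal to a point $x$ in the support of $\nu$ restricted to $B$. By continuity, $e^T\nabla h(\sigma)=0$ for all $(\tau_{r+1},\dots,\tau_{2r})\in J^r$. The Jacobian determinant of $\sigma$ with respect to these $r$ lags is $x^r\omega_0(\tau_{r+1},\dots,\tau_{2r})$. It is nonzero at some interior point, because $\int\omega_0u=1$. Hence $e^T\nabla h$ vanishes on an open subset of $R^r$. By Lemma 4 it is analytic, so it vanishes everywhere, and $e=0$.

Let $\psi_1^*,\dots,\psi_r^*$ be the components of $\Gamma^{-1}\nabla h(\sigma)$. Each is an infinitely differentiable function of $k(\tau_0),\dots,k(\tau_{2r})$ and $x_0,\dots,x_{2r}$ in a neighborhood of the compact range of these arguments. Since $k\in C^2$, its mixed derivatives of order at most two in each variable are continuous. Thus $\psi_b^*\in\mathcal S_2$. By construction, for every $(\tau_0,\dots,\tau_r)$,
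$$\int\psi_b^*\,h_c(\sigma)\prod_{i=0}^{2r}\nu(dx_i)\prod_{i=r+1}^{2r}d\tau_i=\delta_{bc}.$$

Finally, we insert $\psi_b^*$ in (5) and use Lemma 2. We obtain
$$\Psi_t(\hat\omega,\psi_b^*)=\int_{J^{r+1}\cap\{\tau_0\le t\}}(\dot k_b\wedge\hat\omega)\,u\;d\tau_0\cdots d\tau_r.$$
Expand $\dot k_b\wedge\hat\omega$. The term $i=0$ contributes $k_b(t)$, since $k(0)=0$ and $\int\hat\omega u=1$. A term $i\ge1$ contains the factor $\int u_i\dot k_b=\delta_{ib}$. Only $i=b$ remains, and by (8) it contributes $-\hat k_b(t)$. Therefore
$$k_b(t)-\hat k_b(t)=\Psi_t(\hat\omega,\psi_b^*).\tag{13}$$

By (6), $\Psi_t(\hat\omega,\cdot)$ is a bounded linear functional on $\mathcal S_2$. Expanding $\psi_b^*$ in the basis $\{\psi_\alpha\}$ and using the Cauchy–Schwarz inequality, we find
$$\|\hat k_b-k_b\|_{L^2(J)}\le\|\psi_b^*\|_{\mathcal S_2}\|\mathcal A\hat\omega\|.$$
The theorem now follows from (12). ∎

### B. Nonlinear Subsystem Identification

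*Theorem 2:* Let $r=1$, $\varepsilon=0$, and $\nu(B)>0$. Let (A), (B), (2), and (9) hold. Let $m$ be continuous and strictly monotone, and let $\hat\omega$ be computed from $\arctan Y$. Then, for all $y_0<y_1$ in the range of $m$,
$$\hat\mu(y_0,y_1)=m^{-1}(y_1)-m^{-1}(y_0)+O_P(T^{-1/2}).$$

*Proof:* Theorem 1 applies, since $\arctan m$ satisfies (C). Changing the signs of $k$, $Z$, $u_1$, $w$, and of the argument of $m$ changes the signs of both $\hat\mu$ and $m^{-1}$. We may thus assume that $m$ is increasing. Put $v_i=m^{-1}(y_i)$ and $\hat\delta(v)=\hat D(m(v))$.

For a bounded Borel $\varphi$, let $\hat R^\varphi$ be (3) with $q=1$ and with $\varphi(V)$ in place of $Y$. Then
$$\frac1T\int_0^T\varphi(V(t)){\sum}'f(t-s_j,x_j)\,dt=\int_J\hat R^\varphi(f,\tau)\,d\tau.\tag{14}$$
By Lemma 5, such an average has variance at most $C/T$, uniformly over nonrandom $\varphi$ and $f$ with a common bound.

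Divide $(v_0,v_1]$ into $n=\lceil\sqrt T\rceil$ equal intervals $(a_l,a_{l+1}]$. Let $N_l$ be the average (14) with $f=1$ and $\varphi=I_{(a_l,a_{l+1}]}$. Since $p$ is bounded, Lemma 1 gives $EN_l\le C/n$, and hence $EN_l^2\le C/T$. For $v\in(a_l,a_{l+1}]$,
$$|\hat\delta(v)-\delta(v)|\le e_l:=|\hat\delta(a_l)-\delta(a_l)|+CN_l+C/n.$$
By Lemma 3, $\hat\delta(a_l)$ is unbiased, so $Ee_l^2\le C/T$. Thus $E\max_le_l^2\le Cn/T\to0$. With probability tending to one, $\hat\delta$ is therefore bounded below on $(v_0,v_1]$ by a positive constant.

On that event, replacing $\hat D(Y(t))=\hat\delta(V(t))$ by $\delta(V(t))$ changes (10) by at most
$$C\sup|\hat\omega|\sum_lN_le_l.$$
Here $E\sum_lN_le_l\le Cn/T$, and $\sup|\hat\omega|=O_P(1)$ by Theorem 1 and (6). The change is $O_P(T^{-1/2})$.

After the replacement, (10) equals $\int_Jw\hat\omega\hat\rho$, where $\hat\rho(\tau)=\hat R^\varphi(1,\tau)$ and $\varphi=I_{(v_0,v_1]}/\delta$. The mean of $\hat\rho$ is the continuously differentiable function
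$$\rho(\tau)=\int_B\int\varphi(v)\,p(v-xk(\tau))\,dv\,\nu(dx).$$
Since $\hat\omega$ is the derivative of $\hat k$, integration by parts gives
$$\int_Jw\hat\omega\hat\rho=\int_Jw\dot k\rho+\int_Jw\hat\omega(\hat\rho-\rho)-\int_J(w\rho)'(\hat k-k).$$
The first term is $\int\varphi\delta=v_1-v_0$. The second is $O_P(T^{-1/2})$ by Lemma 5, and so is the third by Theorem 1. ∎

The weight $w$ can be selected from the data. By Theorem 1, $\hat k-k$ tends to zero in $L^2(J)$ while its second derivative stays bounded in $L^2(J)$, both in probability. By interpolation, $\sup|\hat\omega-\dot k|\to0$ in probability. List the dyadic subintervals of $J$, and take the first on which $|\hat\omega|>\frac12\sup|\hat\omega|$. Let $w$ be a fixed smooth bump supported there, with the sign of $\hat\omega$. With probability tending to one, $w$ belongs to a fixed finite set of functions satisfying (9). Theorem 2 therefore holds for this choice.

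## V. Order of Correlations and Examples

The algorithm uses the correlation of order $2r+1$. For uniqueness alone, one order less is enough, and (2) is not needed. The result resembles the fact that linear systems of orders $n$ and $\tilde n$ have the same impulse response if their first $n+\tilde n$ Markov parameters agree.

*Theorem 3:* Let two regular systems, with $r$ and $\tilde r$ branches, satisfy (A) and (B) and be driven by the same non-Gaussian white noise. Suppose that $H_q=\tilde H_q$ almost everywhere $(\lambda)$ for $q=r+\tilde r$. Then $\tilde r=r$, and there is a nonsingular $G$ with
$$\tilde k=Gk,\qquad\tilde h(Ga)=h(a).$$
If both characteristics are bounded, then also $E\{\tilde Y(t)|U\}=E\{Y(t)|U\}$. If, in addition, $\tilde\Sigma=G\Sigma G^T$, then $\tilde m(Gv)=m(v)$ for almost all $v$.

*Proof:* Consider the curve $\gamma=(k,\tilde k)$ in $R^{q}$. Let $\mathcal E$ be the linear span of $\{\dot\gamma(\tau);\,\tau>0\}$, and let $d\le q$ be its dimension. Since $\gamma$ vanishes at infinity, it takes values in $\mathcal E$. By (A), the two coordinate projections $\pi:\mathcal E\to R^r$ and $\tilde\pi:\mathcal E\to R^{\tilde r}$ are onto.

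Fix $x\ne0$ in the support of $\nu$. By Lemma 1 and continuity, $h\circ\pi$ and $\tilde h\circ\tilde\pi$ agree at all points $x\sum_{i=0}^{q-1}\gamma(\tau_i)$. Select $d$ of the lags so that the vectors $\dot\gamma(\tau_i)$ form a basis of $\mathcal E$. By the inverse function theorem, these points fill an open subset of $\mathcal E$. Analyticity then gives $h\circ\pi=\tilde h\circ\tilde\pi$ on $\mathcal E$.

If $e\in\mathcal E$ and $\pi e=0$, it follows that $\tilde h$ is constant in the direction $\tilde\pi e$. By regularity, $\tilde\pi e=0$. The converse holds by symmetry. Two surjections with the same kernel differ by an isomorphism, so $\tilde r=r$ and $\tilde\pi=G\pi$. This proves the first assertion.

Now let the characteristics be bounded. We have $E\{Y(t)|U\}=\bar m(W(t))$, where $\bar m(a)=Em(a+Z(0))$, and $\tilde W=GW$. The bounded continuous function
$$\varphi(a)=E\tilde m(Ga+\tilde Z(0))-\bar m(a)$$
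satisfies $E\varphi(W(0)+a)=\tilde h(Ga)-h(a)=0$ for all $a$. Hence $E\varphi(V(0)+a)=0$ for all $a$, and $\varphi=0$ by Lemma 4. This proves the second assertion. Finally, if $\tilde\Sigma=G\Sigma G^T$, then $\tilde V(0)$ has the law of $GV(0)$, and Lemma 4 applies to $\tilde m\circ G-m$. ∎

*Example 1:* In the class of regular systems, which admits unbounded characteristics, the order $r+\tilde r$ cannot be lowered for any $r,\tilde r\ge1$. Let the input be a centered Poisson train of unit impulses. Put $n=r+\tilde r$, $\kappa(\tau)=\tau e^{-\tau}$, and
$$\ell_b=\log(1+b\kappa),\qquad c_b=(-1)^b\binom nb.$$
The functions $\ell_1,\dots,\ell_n$ are linearly independent, because as analytic functions of $\kappa$ they have different singularities. Take $k=(\ell_1,\dots,\ell_r)$, $\tilde k=(\ell_{r+1},\dots,\ell_n)$, and
$$m(v)=1+\sum_{b=1}^r\frac{c_be^{v_b}}{Ee^{V_b(0)}},\qquad\tilde m(v)=-\sum_{b=1}^{\tilde r}\frac{c_{r+b}e^{v_b}}{Ee^{\tilde V_b(0)}}.$$
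The expectations are finite, and $h$, $\tilde h$ are the same sums without the denominators. Both systems are therefore regular. By Lemma 1,
$$H_q-\tilde H_q=\sum_{b=0}^n(-1)^b\binom nb\prod_{i=0}^{q-1}\big(1+b\kappa(\tau_i)\big).$$
Up to sign, this is the $n$th difference of a polynomial in $b$ of degree at most $q$. It vanishes for every $q<n$, although the spans of the two sets of impulse responses have only zero in common.

*Example 2:* For Gaussian input no fixed order suffices, even for $r=1$. This is well known; see [21] for stronger statements. Given $q$, take a bounded $m$, not almost everywhere zero, with $E\{m(V(0))V^i(0)\}=0$ for $0\le i\le q$. The conditional mean, given $V(t)$, of a polynomial of degree at most $q$ in the input is a polynomial of degree at most $q$ in $V(t)$. All input-output correlations up to order $q$ therefore vanish. They do so for every $k$ with the same value of $\int k^2$.

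## VI. Final Remarks

The rate in Theorem 1 cannot be improved in the local minimax sense. Let $r=1$, $\varepsilon=0$, and let $Z$ be an Ornstein–Uhlenbeck process. Perturb $k$ by $\vartheta\ell$, where $\ell\neq0$ is smooth, is supported inside $J$, and satisfies $\int u_1\dot\ell=0$. The response of $\ell$ to the input is absolutely continuous, with a stationary square integrable derivative. By the Cameron–Martin formula, the Kullback–Leibler divergence between the two laws is at most $C\vartheta^2T$, even if $V$ is observed. Perturbations of order $T^{-1/2}$ thus cannot be detected reliably.

Two variants follow from the same proofs. If $dt$ in (7) is replaced by any finite measure on $J$, Theorem 1 holds for that measure, which gives the rate $T^{-1/2}$ at prescribed points. If the input has a Gaussian part as well as jumps, the response to that part can be counted in $Z$. Theorems 1 and 2 then hold with no internal noise at all.

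Continuous time is essential. In discrete time, with binary input and a finite impulse response, $W$ takes finitely many values, and $\bar m$ can be given arbitrary values at them. All impulse responses that separate the input patterns can then produce the same input-output correlations. In continuous time, the lags supply the continuous variation that the amplitudes lack.

The constants in our bounds depend on the system, in particular through $\Gamma^{-1}$, and we claim no uniformity over all characteristics. For a noninvertible characteristic we estimate only the dynamic subsystem. About the characteristic itself, we then prove only the uniqueness stated in Theorem 3.

## Appendix

### A. The Wiener System

*Lemma 4:* Let (A) and (B) hold. If $\varphi$ is bounded and Borel, and $E\varphi(V(0)+a)=0$ for all $a$, then $\varphi=0$ almost everywhere. If (C) also holds, the system is regular.

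*Proof:* The vector $V(0)$ has a density, because $\Sigma$ is nonsingular. It is infinitely divisible, so its characteristic function has no zeros. The first assertion follows from Lemma 8.

The function $h$ is the convolution of the bounded function $Em(\cdot+W(0))$ with a nondegenerate Gaussian density. It therefore extends to an entire function. If $e^T\nabla h\equiv0$, the first assertion applies to $\varphi=m(\cdot+se)-m$ for every $s$. By (C), $e=0$. ∎

*Lemma 5:* Let (A) and (B) hold, and let $k(0)=0$. Let $m$ be any Borel function with $|m|\le c_0$. Let $q\ge1$, and let $f$ be a Borel function on $(J\times B)^q$ with values in $R$ or $\ell^2$ and with $|f|\le c_0$. Then, for every $\tau\in J$,
$$E\hat R(f,\tau)=R(f,\tau),\qquad E|\hat R(f,\tau)-R(f,\tau)|^2\le C/T.$$
The constant does not depend on $\tau$, and depends on $m$ and $f$ only through $c_0$.

*Proof:* Apply Lemma 6 to (3). The time $s_{j_0}$ runs over an interval of length $T$, and the mean output with the $q$ impulses added is $h(\sigma(z))$. This gives the first assertion.

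Consider only impulses with sizes in $B$. Put $t_j=s_j+\tau$, and write $T\hat R(f,\tau)=\sum_jY(t_j)F_j$. Here $j$ runs over impulses with $t_j\in[0,T]$, and $F_j$ is the sum of $f$ over the tuples with $j_0=j$. For an integer $n$, let $K_n$ be the number of impulses in $[n-\Lambda,n+1]$. Its law is Poisson and does not depend on $n$. Moreover,
$$\sum_{t_j\in[n,n+1)}|F_j|\le c_0K_n^q.\tag{15}$$

Write $Y(t)=\bar m(W(t))+\eta(t)$, where $\bar m(a)=Em(a+Z(0))$. Given the input, $\eta$ has zero mean. By (B) and Lemma 7,
$$|E\{\eta(t)\eta(t')|U\}|\le C(1+|t-t'|)^{-2}.$$
The $t_j$ and $F_j$ are functions of the input. Hence, by (15),
$$E\Big|\sum_j\eta(t_j)F_j\Big|^2\le C\sum_{0\le n,n'\le T}(1+|n-n'|)^{-2}E\{K_n^qK_{n'}^q\}\le CT.$$

It remains to bound the variance of $\sum_{0\le n\le T}\zeta_n$, where
$$\zeta_n=\sum_{t_j\in[n,n+1)}\bar m(W(t_j))F_j.$$
By (15), $E|\zeta_n|^2\le C$. Let $n'>n+1+\Lambda$. For $t\ge n'$, put
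$$W^-(t)=\int_{-\infty}^{n+1}k(t-s)\,dL(s).$$
By (A), $E|W^-(t)|^2\le C(n'-n)^{-3}$.

Define $\zeta'_{n'}$ like $\zeta_{n'}$, with $W-W^-$ in place of $W$. It depends only on the increments of $L$ after time $n+1$, and is thus independent of $\zeta_n$. The function $\bar m$ is a Gaussian convolution of $m$, so it is Lipschitz, with a constant depending only on $c_0$ and $\Sigma$. The $t_j$ and $F_j$ occurring in $\zeta_{n'}$ are independent of $W^-$. Conditioning on them and using (15), we get
$$E|\zeta_{n'}-\zeta'_{n'}|^2\le C(n'-n)^{-3}.$$
Therefore
$$|E\langle\zeta_n-E\zeta_n,\zeta_{n'}\rangle|=|E\langle\zeta_n-E\zeta_n,\zeta_{n'}-\zeta'_{n'}\rangle|\le C(n'-n)^{-3/2}.$$
These bounds are summable in $n'$, so the variance of $\sum_n\zeta_n$ is at most $CT$. Dividing by $T^2$ completes the proof. ∎

### B. General Results

The following three results are standard.

*Lemma 6 (Mecke; [20, Theorem 4.4]):* Let $\Pi$ be a Poisson process with a $\sigma$-finite intensity measure $\mu$. For nonnegative measurable $F$,
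$$E\sum F(\xi_1,\dots,\xi_q,\Pi)=\int EF\Big(\xi_1,\dots,\xi_q,\Pi+\sum_{i=1}^q\delta_{\xi_i}\Big)\,\mu(d\xi_1)\cdots\mu(d\xi_q),$$
where the sum on the left runs over ordered tuples of distinct points of $\Pi$, and $\delta_\xi$ is the unit mass at $\xi$. The formula extends to signed $F$ when it is finite for $|F|$.

*Lemma 7 (Gaussian maximal correlation; [22, Ch. 10]):* Let $X$, $X'$ be jointly Gaussian vectors with identity covariance matrices and cross-covariance matrix $K$. If $\varphi_1(X)$ and $\varphi_2(X')$ are square integrable, then
$$\operatorname{cov}^2[\varphi_1(X),\varphi_2(X')]\le\|K\|^2\operatorname{var}[\varphi_1(X)]\operatorname{var}[\varphi_2(X')].$$

*Lemma 8 (Wiener; [23, Ch. 9]):* Let $p\in L^1(R^r)$ have a Fourier transform without zeros. If $\varphi\in L^\infty(R^r)$ and $\int\varphi(v+a)p(v)\,dv=0$ for all $a$, then $\varphi=0$ almost everywhere.
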